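# The Budgets That Greedy and IHT Algorithms Need for a Given Monotone Cost of Non-zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-benefit greedy (CBG) and iterative hard thresholding (IHT) with CBG projection minimize a loss subject to a monotone cost $G$ on the support. Both rank features by their *marginal* costs, yet their known guarantees use only the costs of single features. We ask what budget they really need, for a given $G$, to match the best solution of cost $c^*$. We define an explicit function $\Lambda$ of the marginal costs. For every submodular cost and every condition number $\kappa$, CBG needs $\Lambda(\kappa)$ and IHT needs $\Lambda(\kappa^2)$, up to absolute constant factors and the cost of two features. These budgets can be sublinear in $\kappa$, but they can also be linear in the dimension $d$. We then show that buying random features first makes CBG worst-case optimal. A budget of $8\sqrt{\kappa d\rho c^*}$ suffices, where $\rho$ is the largest marginal cost, and restarts attain the optimal trade-off between budget and number of queries up to a constant factor. The results extend to non-submodular costs with bounded inverse curvature.

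## 1 INTRODUCTION

The price of a feature often depends on which other features are used. Measurements may share equipment, and the complexity of a model may be a norm or a log-determinant of the selected columns. Sakaue (2019) modeled such situations by the problem

$$\underset{\mathbf x\in\mathbb R^{d}}{\text{minimize}}\ \ l(\mathbf x)\quad\text{subject to } G(\mathrm{supp}(\mathbf x))\le c,\tag{1}$$

where $G$ is a monotone set function and $l$ has (restricted) condition number $\kappa$. An algorithm with budget $c$ is compared with the optimal solution $\mathbf x^*$ for a smaller budget $c^*$. That paper shows that CBG and IHT reach accuracy $\epsilon$ with budgets of order

$$\frac{c^*}{\theta\beta}\,\kappa\log\frac1\epsilon\qquad\text{and}\qquad \frac{c^*}{\theta\beta}\Big(\kappa^2+\log\frac1\epsilon\Big),\tag{2}$$

respectively; for IHT, accuracy is measured in distance, up to a noise term. The restricted inverse curvature $\theta$ and the superadditivity ratio $\beta$ both compare $G$ with its values on singletons.

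The algorithms, however, do not use singleton costs. They recompute the price of each feature after every purchase, and (2) gives them no credit for it. We therefore ask: **what do marginal costs buy?** Specifically, what budget does each algorithm need for a given $G$, and can the marginal-cost rule be made optimal when $\beta$ is small?

### 1.1 Our Contributions

Let $\sigma$ be one minus the generalized inverse curvature of $G$, so that $\sigma=1$ for submodular costs.

- We determine the budgets of CBG and IHT for each individual cost function. They are $\Lambda(\kappa)$ and $\Lambda(\kappa^2)$, with $\Lambda$ defined in (5), up to factors depending only on $\sigma$ and an additive $2\rho$ (Theorems 1 and 2).
- We give a randomly seeded CBG that matches $\mathbf x^*$ with budget $8\sqrt{\kappa d\rho c^*/\sigma}$, whatever $\beta$ is. Its only parameter is $c$ (Theorem 3).
- We prove an unconditional lower bound showing that seeded CBG with restarts is optimal, up to an absolute constant, simultaneously in $\kappa,d,\rho,c^*,\sigma$ and the number of queries (Theorem 4 and Corollary 4.a). No such guarantee is possible with $\theta$ in place of $\sigma$ (Proposition 1).
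- We evaluate $\Lambda$ on costs proposed by Sakaue (2019). For $p$-norm costs and a target with $k^*$ non-zeros, the overhead of CBG falls from $(k^*)^{1-1/p}\kappa\log(1/\epsilon)$ to $O(\kappa^{1/p})$, and this exponent is exact.

### 1.2 Related work

**Greedy Algorithm** For the $\ell_0$-constraint, the overhead $\kappa\log(1/\epsilon)$ appears in Shalev-Shwartz et al. (2010) and Elenberg et al. (2018). Zhang (2011) removed the dependence on $\epsilon$ at the price of a logarithm of the condition number and an additive error. Axiotis and Sviridenko (2021) obtained overhead $O(\kappa)$ with a different algorithm. Lin et al. (2026) showed that this exponent cannot be improved, under a Small-Set Expansion hypothesis. These results concern the cardinality cost, whereas our subject is the dependence on the cost function.

**IHT-style Algorithm** Jain et al. (2014) proved overhead $O(\kappa^2)$ for the $\ell_0$-constraint, and Jain et al. (2016) treated greedy projection for overlapping groups. Liu and Barber (2020) showed that $\kappa^2$ is tight for hard thresholding, using the *relative concavity* of a thresholding operator. We follow their convergence argument. Our addition is the analysis of CBG projection, in both directions, for each given cost.

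**Submodular Costs** Consider minimizing a submodular function subject to a lower bound on cardinality, which corresponds to a case of (1) with $\kappa=1$. Svitkina and Fleischer (2011) obtained the factor $O(\sqrt{d/\log d})$ while reaching half of the required cardinality, and proved a matching lower bound. Goemans et al. (2009) approximate any monotone submodular function within $O(\sqrt d\log d)$ by the square root of a modular function. Iyer and Bilmes (2013) apply this approximation to submodular budgets. Combining it with (2) gives a budget of $O(c^*\sqrt{\kappa d\log(1/\epsilon)}\,\log d)$, the best $\beta$-free bound that we can derive from the published guarantees for weighted costs. We remove $\epsilon$ and save a further factor of order $\sqrt{c^*/\rho+\log d}\,\log d$.

Several ideas in our proofs are borrowed. The seeding rule has the form of Meyerson's (2001) rule for opening facilities, and its analysis resembles the sampling lemma of Karger et al. (1995). The use of rare lucky samples, and the planted matroid in our lower bound, come from Svitkina and Fleischer (2011); see also Goemans et al. (2009). To obtain the factor $\sqrt\kappa$, we build the objective from the polytope of the same matroid.

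### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 characterize the budgets of CBG and IHT, and Section 5 treats seeding and optimality. Section 6 works out examples, and Section 7 concludes. The appendices contain the proofs.

## 2 BACKGROUND

**Sets and Vectors** Let $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, the vector $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and vanishes elsewhere, and $x(S):=\sum_{j\in S}x_j$. We write $(u)_+:=\max\{u,0\}$. Norms are Euclidean and logarithms are natural.

**Cost Functions** The cost $G$ is monotone with $G(\emptyset)=0$. Put $G(j\mid S):=G(S\cup\{j\})-G(S)$ and $\rho:=\max_{j,S}G(j\mid S)$, and suppose $\rho>0$. A *target* is a set $T$ with $G(T)\le c^*$, and $k^*$ is the largest size of a target. Unless stated otherwise, we assume that for some $\sigma\in(0,1]$,

$$G(j\mid S)\ge\sigma\,G(j\mid M)\qquad\text{for all } j \text{ and } S\subseteq M.\tag{3}$$

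Thus $1-\sigma$ bounds the generalized inverse curvature of Bogunovic et al. (2018). The constant $\theta\ge\sigma$ is the best constant in (3) when $S=\emptyset$. The constant $\beta$ is the largest with $\beta\sum_{j\in S}G(j)\le G(S)$ for all $|S|\le k^*$.

**Objective Functions** A continuously differentiable $l$ is *$\kappa$-conditioned* if, for some $0<\mu\le\nu=\kappa\mu$ and all $\mathbf x,\mathbf y$,

$$\frac\mu2\|\mathbf y-\mathbf x\|^2\le l(\mathbf y)-l(\mathbf x)-\langle\nabla l(\mathbf x),\mathbf y-\mathbf x\rangle\le\frac\nu2\|\mathbf y-\mathbf x\|^2.\tag{4}$$

Our hard instances satisfy (4) everywhere. Our guarantees need only its restricted form, as in Sakaue (2019): if the iterates have at most $k$ non-zeros, (4) is used only on supports of size at most $2k+k^*$. For CBG, the upper inequality is used only along single coordinates.

Define
$$F(S):=l(0)-\min_{\mathrm{supp}(\mathbf x)\subseteq S}l(\mathbf x),\qquad F^*:=\max_{G(T)\le c^*}F(T)=l(0)-l(\mathbf x^*).$$

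**Marginal-cost Profile** For $t>0$, we define

$$\Lambda(t):=\max_{S\subseteq[d],\ G(T)\le c^*}\ \min\Big\{G(S),\ t\sum_{j\in T}G(j\mid S)\Big\}.\tag{5}$$

It measures how much can be spent while some target, priced one element at a time, still costs a $1/t$ fraction of that amount. The definition gives $\Lambda(st)\ge s\Lambda(t)$ for $0<s\le1$, and $\Lambda(t)\le tc^*/(\theta\beta)$.

## 3 COST-BENEFIT GREEDY

Algorithm 1 with $R=\emptyset$ is the CBG of Sakaue (2019). A ratio with denominator zero is read as $+\infty$, and ties are broken arbitrarily.

> **Algorithm 1** CBG from an initial set $R$
> 1. Set $S\leftarrow R$ and $U\leftarrow[d]\setminus R$.
> 2. While $U\ne\emptyset$, remove from $U$ an element $j$ maximizing $F(j\mid S)/G(j\mid S)$. Add $j$ to $S$ if $G(S\cup\{j\})\le c$, and *reject* it otherwise.
> 3. Return $S$.

**Theorem 1.** *Fix $G$, $c^*$ and $\kappa\ge1$.*

*(i) If $c\ge(1+4/\sigma)\Lambda(\kappa)+2\rho$, then CBG returns $S$ with $F(S)\ge F^*$ for every $\kappa$-conditioned $l$.*

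*(ii) Let $c^*\ge2\rho$ and $0\le c'<\sigma^2\Lambda(\kappa)/4$. There are a budget $c\in(c'-\rho,c']$ and a $\kappa$-conditioned quadratic $l$ for which every run of CBG returns $S$ with $F(S)<F^*$.*

The cost in (ii) is the given one; only the objective is adversarial. Let $B_{\rm CBG}(\kappa)$ be the supremum of the budgets at which CBG falls short of $F^*$ for some $\kappa$-conditioned objective.

**Corollary 1.a.** *For every monotone submodular $G$ and every $c^*\ge2\rho$,*
$$\tfrac14\Lambda(\kappa)-\rho\ \le\ B_{\rm CBG}(\kappa)\ \le\ 5\Lambda(\kappa)+2\rho.$$

## 4 IHT WITH CBG PROJECTION

Let $\mathcal P_c(\mathbf z):=\mathbf z_S$, where $S$ is the output of CBG with benefit $\|\mathbf z_S\|^2$ in place of $F(S)$. From an arbitrary $\mathbf x_0$, IHT iterates
$$\mathbf x_{n+1}=\mathcal P_c\big(\mathbf x_n-\nabla l(\mathbf x_n)/\nu\big).$$

**Theorem 2.** *Fix $G$, $c^*$ and $\kappa\ge1$.*

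*(i) If $c\ge(1+4/\sigma)\Lambda(\kappa^2)+2\rho$, then for every $\kappa$-conditioned $l$ and every $N\ge1$,*
$$\min_{1\le n\le N}l(\mathbf x_n)\le l(\mathbf x^*)+\frac\nu2\Big(1-\frac1{2\kappa}\Big)^N\|\mathbf x_0-\mathbf x^*\|^2.$$

*(ii) Let $0\le c'<\sigma^2\Lambda(\kappa^2)$. There are a budget $c\in(c'-\rho,c']$ and a $\kappa$-conditioned quadratic $l$ for which IHT has a fixed point $\mathbf x_0$ with $l(\mathbf x_0)>l(\mathbf x^*)$.*

Hence, for every submodular cost, IHT at condition number $\kappa$ needs essentially the budget that CBG needs at $\kappa^2$. Sakaue (2019) observed experimentally that IHT suffers more from ill-conditioning and related this to the upper bounds (2). Theorems 1 and 2 make the worst-case comparison two-sided.

## 5 CBG WITH A RANDOM SEED

By Theorem 1, CBG fails when it can spend much of its budget without lowering the prices of the target's elements. Random purchases prevent this, since they hit any fixed target that stays expensive.

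> **Algorithm 2** Seeded CBG
> 1. Set $R\leftarrow\emptyset$ and $\tau\leftarrow c/(4d)$.
> 2. For $j=1,\dots,d$, add $j$ to $R$ with probability $\min\{1,\tau/G(j\mid R)\}$.
> 3. If $G(R)>c$, set $R\leftarrow\emptyset$.
> 4. Run Algorithm 1 from $R$.

The seed does not depend on the objective. Throughout this section, $D:=c^*/\sigma$.

**Theorem 3.** *Let $l$ be $\kappa$-conditioned, let $0<b\le d/(4\kappa)$, and let $c\ge\max\{8D\sqrt{\kappa d/b},\,4\rho\}$. Seeded CBG returns $S$ with $F(S)\ge F^*$ with probability at least $e^{-b/e}/3$. If $b\le D/\rho$, the probability is at least $1/3$.*

**Corollary 3.a.** *If $c^*\ge\rho$ and $c\ge8\sqrt{\kappa d\rho c^*/\sigma}$, then one run attains $F^*$ with probability at least $1/3$.*

For submodular costs, this budget is eight times the geometric mean of $\kappa c^*$ and the trivial budget $d\rho$. Taking $b=\log d$ instead, when $d\ge4\kappa\log d$, shows that $O(d^{1/e})$ runs suffice with budget $8c^*\sqrt{\kappa d/\log d}$. At $\kappa=1$, this attains the factor of Svitkina and Fleischer (2011) for monotone costs with no loss in the objective.

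For the lower bound, we allow any randomized algorithm with unlimited computation. One *query* returns $G(S)$, or the pair $(l(\mathbf x),\nabla l(\mathbf x))$, or $F(S)$ together with its minimizer. The set $S$ and the point $\mathbf x$ need not be feasible.

**Theorem 4.** *Let $\kappa\ge1$, $\sigma\in(0,1]$ and $c^*>0$. Let $b$ be a positive integer with $b\le d/(64\kappa)$, and let $c\le\frac19D\sqrt{\kappa d/b}$. For every algorithm making at most $Q$ queries, there are a $\kappa$-conditioned $l$ and a cost satisfying (3) with $\rho\le D/b$, such that the output $S$ obeys*
$$\Pr\big[G(S)\le c\ \text{ and }\ F(S)\ge F^*/3\big]\le(Q+1)e^{-b/2}.$$

**Corollary 4.a.** *Consider $\kappa$-conditioned objectives and costs that satisfy (3) and have marginals at most $\rho\le c^*$. Let $Q\ge d^4$ and $d\ge C\kappa(D/\rho+\log Q)$, where $C$ is an absolute constant. The least budget at which a $Q$-query algorithm attains $F^*$ with probability $2/3$ on all such instances is*
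$$\Theta\left(\frac{c^*}{\sigma}\sqrt{\frac{\kappa d}{c^*/(\sigma\rho)+\log Q}}\right),$$
*with absolute constants. The best of independent runs of seeded CBG achieves it.*

The bounds (2) need only $\theta$. For the square-root bound, the stronger assumption (3) cannot be weakened in this way.

**Proposition 1.** *Let $d$ be a multiple of $8$, let $c^*\ge1$, and let $c<d/16$. For every $Q$-query algorithm, there is an instance with $\theta=\rho=\kappa=1$ on which it returns a feasible set attaining $F^*$ with probability at most $(Q+1)e^{-c^*/2}$.*

## 6 APPLICATIONS

The following costs are taken from Sakaue (2019, Section 5).

**Concave Functions of Non-negative Weights** Let $G(S)=h(w(S))$, where $h$ is concave and non-decreasing with $h(0)=0$. Let $W^*>0$ be the largest weight of a target. Then
$$\Lambda(t)\le h(tW^*).$$
Indeed, if $w(S)\le tW^*$, the first term in (5) obeys this bound. Otherwise, concavity gives $G(j\mid S)\le w_j\,h(tW^*)/(tW^*)$, so the second term obeys it.

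For $p$-norm costs, $h(u)=u^{1/p}$ and $\Lambda(t)\le t^{1/p}c^*$. Thus CBG needs at most $5\kappa^{1/p}c^*+2\rho$, and IHT at most $5\kappa^{2/p}c^*+2\rho$. The trace norm is the case $p=2$.

These exponents are exact. Take unit weights, $c^*=k^{1/p}$, $t\ge1$, and disjoint sets with $|T|=k$ and $|S|=\lceil tk\rceil$. Then $G(j\mid S)\ge(3tk)^{1/p-1}/p$ for $j\in T$, so $\Lambda(t)\ge t^{1/p}c^*/(3p)$.

The improvement really comes from marginal costs. Take $p=2$ and $\kappa=1$, so that $F$ is modular. Use $k$ features of singleton cost $1$ and benefit $1$, many decoys of singleton cost $c^*=\sqrt k$ and benefit $2\sqrt k$. Ranking by $F(j\mid S)/G(j)$ with budget $\sqrt m\,c^*$ buys exactly $m$ decoys, which falls short when $m<\sqrt k/2$. That rule therefore needs $\Omega(k^{1/4})c^*$, while CBG needs at most $7c^*$.

**Spectral Functions of Submatrix** Let $G(S)=\log\det(\mathbf I+\mathbf A_S^\top\mathbf A_S)$, which is submodular. Let $\mathbf A$ consist of a set $T$ of $d/2$ copies of a unit vector, and $d/2$ orthonormal columns orthogonal to it. Set $c^*=G(T)=\log(1+d/2)$. Choosing $S=[d]\setminus T$ gives $\Lambda(1)\ge(d/2)\log2$. Thus CBG and IHT need budget $\Omega(d)$ even at $\kappa=1$, while seeded CBG needs only $O(\sqrt{\kappa d\log d})$.

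**Non-subadditive Costs** Suppose that $G(S)=|S|+C(S)$, where $C$ is monotone with marginals at most $u$. The cost for groups of expensive features has this form. Then (3) holds with $\sigma=1/(1+u)$, so Theorems 1–3 apply.

## 7 CONCLUSION

One function of the marginal costs determines the budgets of both CBG and IHT. A random seed makes CBG optimal, up to a constant factor, in the worst case over costs. We have not optimized the constants. For non-submodular costs, Theorems 1 and 2 leave a gap of order $\sigma^{-3}$, whereas Corollary 4.a is tight in $\sigma$. The lower bound for IHT concerns the fixed step size $1/\nu$ and a worst-case initial point.

## A PROOFS OF THEOREMS 1(i) AND 2(i)

Fix a target $T$, and let $\bar G(j\mid A):=\max_{M\supseteq A}G(j\mid M)$. Call $A$ a *$t$-checkpoint* of a run of Algorithm 1 if the run holds the set $A$ before any rejection and

$$G(A)+4t\sum_{j\in T}\bar G(j\mid A)+\rho\le c.\tag{6}$$

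A run without rejections returns $[d]$, for which the conclusions of Lemmas 2 and 3 are trivial. We therefore consider runs with a rejection. Let $S'$ be the set held at the first rejection, so that $G(S')>c-\rho$. Up to that moment, every element outside the current set is a candidate.

**Lemma 1.** *If $c\ge(1+4/\sigma)\Lambda(t)+2\rho$, then such a run from $\emptyset$ has a $t$-checkpoint, for any benefit function.*

*Proof.* Since $G(S')>\Lambda(t)$, the run holds a first set $A\subseteq S'$ with $G(A)>\Lambda(t)$. It satisfies $G(A)\le\Lambda(t)+\rho$. By (5), $t\sum_{j\in T}G(j\mid A)\le\Lambda(t)$. By (3), $\bar G(j\mid A)\le G(j\mid A)/\sigma$. These three bounds give (6). ∎

The next lemma integrates a weighted form of the one-step estimate of Shalev-Shwartz et al. (2010) and Zhang (2011, Lemma A.3).

**Lemma 2.** *If $l$ is $\kappa$-conditioned and a run has a $\kappa$-checkpoint, then its output satisfies $F(S)\ge F(T)$.*

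*Proof.* Let $A=S_0\subset\dots\subset S_m=S'$ be the sets held from the checkpoint on. By (6) and $G(S')>c-\rho$, we can choose $w_j>\bar G(j\mid A)$ for $j\in T$ such that

$$G(S_m)-G(S_0)>4\kappa\,w(T).\tag{7}$$

Suppose for a contradiction that $\delta_i:=F(T)-F(S_i)>0$ for all $i\le m$. Let $\mathbf y$ minimize $l$ over vectors supported on $T$, and put
$$H(\gamma):=\sum_{j\in T}\Big(\gamma\sqrt{w_j}\,|y_j|-\frac\mu2y_j^2\Big)_+.$$

Consider a step with $\Delta_i:=G(S_{i+1})-G(S_i)>0$; one exists by (7). Let $r_i:=(\delta_i-\delta_{i+1})/\Delta_i$. Let $\mathbf x$ minimize $l$ over vectors supported on $S_i$, and let $\mathbf g:=\nabla l(\mathbf x)$, which vanishes on $S_i$. For $j\in T\setminus S_i$, smoothness along coordinate $j$ and the greedy rule give
$$\frac{g_j^2}{2\nu}\le F(j\mid S_i)\le r_i\,G(j\mid S_i)\le r_iw_j.$$
Strong convexity then gives
$$\delta_i=l(\mathbf x)-l(\mathbf y)\le\sum_{j\in T\setminus S_i}\Big(|g_j||y_j|-\frac\mu2y_j^2\Big)\le H\big(\sqrt{2\nu r_i}\big).$$

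In particular, $r_i>0$ and $H\not\equiv0$. The function $H$ is continuous and piecewise linear, and it is strictly increasing where it is positive. Let $\Gamma$ be its inverse on $(0,\infty)$. Then $\Gamma(\delta)^2\le2\nu r_i$ for $0<\delta\le\delta_i$, so
$$\Delta_i=\frac{\delta_i-\delta_{i+1}}{r_i}\le\int_{\delta_{i+1}}^{\delta_i}\frac{2\nu\,d\delta}{\Gamma(\delta)^2}.$$
Sum over these steps and substitute $\delta=H(\gamma)$:
$$G(S_m)-G(S_0)\le2\nu\sum_{j\in T:\,y_j\ne0}\sqrt{w_j}\,|y_j|\int_{\mu|y_j|/(2\sqrt{w_j})}^\infty\frac{d\gamma}{\gamma^2}\le4\kappa\,w(T).$$
This contradicts (7). Since $F$ is monotone, the lemma follows. ∎

Lemmas 1 and 2 with $T=\mathrm{supp}(\mathbf x^*)$ prove Theorem 1(i).

**Lemma 3.** *If a run with benefit $\|\mathbf z_S\|^2$ has a $t$-checkpoint with $t\ge1$, then its output satisfies $\|\mathbf z_{S\setminus T}\|^2\ge4t\,\|\mathbf z_{T\setminus S}\|^2$.*

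*Proof.* Assume $T\not\subseteq S$, and put $w_j:=\bar G(j\mid A)$. The first rejected element has a finite ratio, so every candidate at that moment has positive marginal cost. Hence $w_j>0$ on $T\setminus S$. Let $r:=\max_{j\in T\setminus S}z_j^2/w_j$.

Each $i\in S'\setminus A$ was bought at some marginal cost $\Delta_i\le w_i$, and the greedy rule gives $z_i^2\ge r\Delta_i$. By (6), these marginal costs sum to more than $4t\,w(T)$. Elements of $T$ contribute at most $w(T\cap S)$ to the sum. Therefore
$$\|\mathbf z_{S\setminus T}\|^2\ge r\big(4t\,w(T)-w(T\cap S)\big)\ge4t\,r\,w(T\setminus S)\ge4t\,\|\mathbf z_{T\setminus S}\|^2.\qquad∎$$

*Proof of Theorem 2(i).* Let $T=\mathrm{supp}(\mathbf x^*)$ and $e_n:=\|\mathbf x_n-\mathbf x^*\|^2$. Write $\mathbf z=\mathbf x_n-\nabla l(\mathbf x_n)/\nu$ and $\mathbf x_{n+1}=\mathbf z_S$. Lemmas 1 and 3 with $t=\kappa^2$ give
$$I:=\langle\mathbf z-\mathbf x_{n+1},\mathbf x^*-\mathbf x_{n+1}\rangle=\langle\mathbf z_{T\setminus S},\mathbf x^*_{T\setminus S}\rangle\le\frac{\|\mathbf z_{S\setminus T}\|\,\|\mathbf x^*_{T\setminus S}\|}{2\kappa}\le\frac{e_{n+1}}{4\kappa}.$$
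The two inequalities in (4) now yield
$$\begin{aligned}l(\mathbf x_{n+1})-l(\mathbf x^*)&\le\langle\nabla l(\mathbf x_n),\mathbf x_{n+1}-\mathbf x^*\rangle+\frac\nu2\|\mathbf x_{n+1}-\mathbf x_n\|^2-\frac\mu2e_n\\&=\frac{\nu-\mu}2e_n-\frac\nu2e_{n+1}+\nu I\ \le\ \frac{\nu-\mu/2}{2}\,(\lambda e_n-e_{n+1}),\end{aligned}$$
where $\lambda:=(\nu-\mu)/(\nu-\mu/2)\le1-1/(2\kappa)$. If the left side is non-positive for some $n<N$, we are done. Otherwise $e_{n+1}\le\lambda e_n$ for all $n<N$, and the inequality at $n=N-1$ proves the claim. ∎

*Remark.* Lemmas 2 and 3 do not use (3), and $\bar G(j\mid\emptyset)\le G(j)/\theta$. Taking $A=\emptyset$, the conclusions of Theorems 1(i) and 2(i) hold for every cost with $\theta>0$ once $c\ge4tc^*/(\theta\beta)+\rho$, with $t=\kappa$ and $t=\kappa^2$, respectively.

## B PROOFS OF THEOREMS 1(ii) AND 2(ii)

**Lemma 4.** *Let $0\le c'<\Lambda(t)$. There are a budget $c\in(c'-\rho,c']$, a set $P$, a non-empty target $T$ disjoint from $P$, an element $j_0\notin P\cup T$, and numbers $a_j\ge0$ vanishing outside $P\cup T$, with*
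$$a(P)=c,\qquad a(T)>\sigma^2c/t,$$
*and with the following property. Suppose that a benefit function satisfies $F(j\mid M)\le a_j$, with equality for $j\in P$, whenever $j\notin M$ and $M$ avoids $T\cup\{j_0\}$. Then every run of CBG with budget $c$ returns a set that contains $P$ and avoids $T\cup\{j_0\}$.*

*Proof.* Let $(V,T)$ attain the maximum in (5), and put $w_j:=G(j\mid V)$. Delete from $T$ the elements with $w_j=0$. Then $T\cap V=\emptyset$, $G(V)>c'$, and $w(T)>c'/t$.

Order $V$ arbitrarily. Let $P$ be its longest prefix of cost at most $c'$, and let $j_0$ be the next element. Then $c:=G(P)$ lies in $(c'-\rho,c']$, and $G(j_0\mid P)>0$. For $i\in P$, let $a_i$ be the marginal cost of $i$ given its predecessors. For $j\in T$, let $a_j:=\lambda\sigma^2w_j$, where $\lambda<1$ satisfies $\lambda w(T)>c/t$. The stated sums follow.

We show by induction that, until all of $P$ is selected, nothing is rejected, and the current set $M$ consists of elements of $P$ and of elements outside $T\cup\{j_0\}$ that were added at zero cost. By (3), a zero marginal cost stays zero on supersets. Deleting the elements of $M\setminus P$ in reverse order therefore shows that
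$$G(M\cup X)=G((M\cap P)\cup X)\quad\text{for all }X.\tag{8}$$

The first missing element $i$ of $P$ has marginal cost at most $a_i/\sigma$, so its ratio is at least $\sigma$. By (8) and (3), each $j\in T$ has marginal cost at least $\sigma w_j$, so its ratio is at most $\lambda\sigma$. Likewise, $j_0$ has positive marginal cost. Any element outside $P\cup T$ with positive marginal cost has ratio at most zero.

Thus the next choice lies in $P$, or it is free and lies outside $T\cup\{j_0\}$. By (8), it is affordable. This completes the induction. Once $P$ is selected, no $j\in T\cup\{j_0\}$ is affordable, because $G(P\cup\{j\})>c$. ∎

*Proof of Theorem 1(ii).* Apply Lemma 4 with $t=\sigma^2\kappa/4$, using $\Lambda(t)\ge\sigma^2\Lambda(\kappa)/4$. If $|T|=1$, add $j_0$ to $T$; the result is still a target because $c^*\ge2\rho$. Split $T$ into pairs, leaving out an element with the smallest $a_j$ if $|T|$ is odd.

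Let $l(\mathbf x)=\frac12\mathbf x^\top\mathbf K\mathbf x-\langle\mathbf v,\mathbf x\rangle$, where $\mathbf K$ is block diagonal. It has the block
$$\frac12\begin{pmatrix}\kappa+1&1-\kappa\\1-\kappa&\kappa+1\end{pmatrix}$$
on each pair and the entry $1$ on every other coordinate, so its eigenvalues are $1$ and $\kappa$. Set $v_j=\sqrt{2K_{jj}a_j}$ for all $j$. Then $F(j\mid M)=a_j$ whenever $j\notin M$ and $M$ avoids $T$. By Lemma 4, the output has $F(S)=a(P)=c$.

Minimizing along the direction $(1,1)$, a pair $\{i,j\}$ gains at least
$$\frac{(v_i+v_j)^2}4\ge\frac\kappa4\big(a_i+a_j+2\sqrt{a_ia_j}\big).$$
The cross term of any one pair covers the element that was left out. Hence $F^*\ge F(T)\ge\kappa a(T)/4>c$. ∎

*Proof of Theorem 2(ii).* Apply Lemma 4 with $t=\sigma^2\kappa^2$. Let $u_j=\sqrt{a_j}$ on $P$, let $u_j=\kappa\sqrt{a_j}$ on $T$, and let $u_j=0$ elsewhere. Take
$$l(\mathbf x)=\tfrac12\|\mathbf x-\mathbf u\|^2+\tfrac{\kappa-1}2x_{j_0}^2,\qquad\mathbf x_0=\mathbf u_P,$$
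so that $\mu=1$ and $\nu=\kappa$. The gradient step produces $z_j=\sqrt{a_j}$ for every $j$. By Lemma 4, $\mathcal P_c(\mathbf z)=\mathbf x_0$. Finally,
$$l(\mathbf x_0)=\kappa^2a(T)/2>c/2=l(\mathbf u_T)\ge l(\mathbf x^*).\qquad∎$$

## C PROOFS OF THEOREM 3 AND COROLLARY 3.a

Let $T=\mathrm{supp}(\mathbf x^*)$. Let $R$ be the seed before Step 3, and put $R_j:=R\cap\{1,\dots,j\}$. Write $\pi_j:=G(j\mid R_{j-1})$ and $p_j:=\min\{1,\tau/\pi_j\}$. For $j\in T$, define
$$a_j:=G(j\mid R_{j-1}\cap T)/\sigma.$$
These quantities are determined before the decision on $j$. By (3), both $\pi_j$ and $\bar G(j\mid R)$ are at most $a_j$. Telescoping gives, for every outcome,

$$\sum_{j\in R\cap T}a_j=\frac{G(R\cap T)}{\sigma}\le D.\tag{9}$$

Put $X:=\pi(R\setminus T)+4\kappa\,a(T)$. Since $G(R)=\pi(R)$, and $\bar G(j\mid R)=0$ for $j\in R$, we have
$$G(R)+4\kappa\sum_{j\in T}\bar G(j\mid R)\le X.$$
If $X\le3c/4$, the seed is kept, and it is a $\kappa$-checkpoint because $\rho\le c/4$. Lemma 2 then gives $F(S)\ge F^*$. It remains to bound the probability of this event.

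Let $q:=2\sqrt{\kappa b/d}\le1$. The assumption on $c$ implies
$$4\kappa D/q\le c/4\qquad\text{and}\qquad q/\tau\le b/D.$$
For the analysis, consider the modified process that accepts $j\in T$ with probability $p_j':=\max\{p_j,q\}$ and treats the other elements as before. Denote its law by $\Pr'$. By (9),
$$q\,\mathbb E'a(T)\le\mathbb E'\sum_{j\in T}p'_ja_j=\mathbb E'\sum_{j\in R\cap T}a_j\le D.$$
Also $\mathbb E'\pi(R\setminus T)\le\tau d=c/4$, because $p_j\pi_j\le\tau$. Thus $\mathbb E'X\le c/2$, and Markov's inequality gives $\Pr'[X\le3c/4]\ge1/3$.

We now compare the two laws on each outcome $R$. Declining an element is no more likely under $\Pr'$ than under $\Pr$. For $j\in T$,
$$\frac{p'_j}{p_j}\le\max\Big\{1,\frac{b\pi_j}D\Big\}\le\exp\Big(\frac{b\,a_j}{eD}\Big),$$
where we used $u\le e^{u/e}$. Multiplying over $R\cap T$ and applying (9) gives $\Pr'[R]\le e^{b/e}\Pr[R]$. Hence $\Pr[X\le3c/4]\ge e^{-b/e}/3$. If $b\le D/\rho$, then $b\pi_j/D\le1$, so the two laws coincide. This proves Theorem 3.

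For Corollary 3.a, take $b=D/\rho$ if this is at most $d/(4\kappa)$. Otherwise $c\ge8\sqrt{\kappa d\rho D}>d\rho\ge G([d])$, and the algorithm returns $[d]$. ∎

## D PROOFS OF THE QUERY LOWER BOUNDS

Let $T$ be a uniformly random $k$-subset of $[d]$, and fix $\mathbf y\in[0,1]^d$. By Maclaurin's inequality,
$$\mathbb E\,e^{y(T)}\le\Big(\frac1d\sum_je^{y_j}\Big)^k\le\exp\Big(\frac{(e-1)\,k\,y([d])}d\Big).$$
Markov's inequality therefore gives

$$\Pr[y(T)>u]\le e^{-u/2}\qquad\text{whenever }\ k\,y([d])/d\le u/4.\tag{10}$$

*Proof of Theorem 4.* Put $k:=\lfloor\sqrt{db/\kappa}\rfloor$ and $\alpha:=\kappa k/4$. Since $d\ge64\kappa b$,
$$8b\le k\le d,\qquad k\ge\tfrac89\sqrt{db/\kappa},\qquad\alpha\ge2b,\qquad\alpha k/d\le b/4.$$

**The costs.** For a $k$-set $T$, define
$$r_0(S):=\min\{|S|,\alpha\},\qquad r_T(S):=\min\{|S|,\ \alpha,\ b+|S\setminus T|\}.$$
The function $r_T$ truncates $|S\setminus T|+\min\{|S\cap T|,b\}$ at $\alpha$, so it is monotone and submodular. Let
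$$h(u):=\frac Db\big(\sigma\min\{u,b\}+(u-b)_+\big),\qquad G_0:=h\circ r_0,\qquad G_T:=h\circ r_T.$$
The slopes of $h$ lie in $[\sigma D/b,\,D/b]$. Hence $G_T$ satisfies (3) and has marginals at most $D/b$. Moreover, $G_T(T)=h(b)=c^*$, and

$$h(\alpha)>\frac{D\alpha}{2b}\ge\frac D9\sqrt{\frac{\kappa d}b}\ge c.\tag{11}$$

**The objectives.** Let
$$Y_0:=\{\mathbf y\in[0,1]^d:y([d])\le\alpha\},\qquad Y_T:=\{\mathbf y\in Y_0:y(T)\le b\}.$$
For either set $Y$, with Euclidean projection $\Pi_Y$, define
$$l_Y(\mathbf x):=\frac\kappa2\|\mathbf x-\mathbf 1\|^2-\frac{\kappa-1}2\,\mathrm{dist}(\mathbf x,Y)^2.$$
Its gradient is $\kappa(\mathbf x-\mathbf 1)-(\kappa-1)(\mathbf x-\Pi_Y\mathbf x)$. Both $\mathrm{dist}(\mathbf x,Y)^2$ and
$$\|\mathbf x\|^2-\mathrm{dist}(\mathbf x,Y)^2=\max_{\mathbf y\in Y}\big(2\langle\mathbf x,\mathbf y\rangle-\|\mathbf y\|^2\big)$$
are convex. Thus (4) holds with $\mu=1$ and $\nu=\kappa$.

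On the instance $(G_T,l_{Y_T})$, put $\eta:=b/k\le1/8$ and $s:=\kappa(1-\eta)\ge\eta$. The constraint $y(T)\le b$ gives $\mathrm{dist}(s\mathbf 1_T,Y_T)^2\ge k(s-\eta)^2\ge k(s^2-2s\eta)$. Therefore

$$F^*\ge l_{Y_T}(0)-l_{Y_T}(s\mathbf 1_T)\ge k\Big(\kappa(1-\eta)s-\frac{s^2}2\Big)=\frac{k\kappa^2(1-\eta)^2}2>\frac38k\kappa^2.\tag{12}$$

**The queries.** To each query we attach a vector $\mathbf y\in Y_0$ that does not depend on $T$. If $y(T)\le b$, the query has the same answer on $(G_0,l_{Y_0})$ and on $(G_T,l_{Y_T})$.

- For $G(S)$, take $\mathbf y=\min\{1,\alpha/|S|\}\mathbf 1_S$. Then $r_0(S)=y(S)\le b+|S\setminus T|$, so $r_T(S)=r_0(S)$.
- For the value and gradient at $\mathbf x$, take $\mathbf y=\Pi_{Y_0}\mathbf x$. Since $\mathbf y\in Y_T\subseteq Y_0$, it also equals $\Pi_{Y_T}\mathbf x$.
- For $F(S)$, let $\mathbf x$ minimize $l_{Y_0}$ over vectors supported on $S$, and take $\mathbf y=\Pi_{Y_0}\mathbf x$. The two objectives have the same value and gradient at $\mathbf x$. By strong convexity, $\mathbf x$ is also the unique minimizer of $l_{Y_T}$ on that subspace. The values at $0$ agree as well.

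Fix the algorithm's random bits and run it on $(G_0,l_{Y_0})$. Treat its output $S$ as one more query to $G$. This determines at most $Q+1$ vectors in $Y_0$. By (10), for a random $T$, all of them satisfy $y(T)\le b$ except with probability $(Q+1)e^{-b/2}$.

In that event, the run on $(G_T,l_{Y_T})$ is identical, and $G_T(S)=G_0(S)$. If $S$ is feasible, then $|S|<\alpha$ by (11). Its attached vector is then $\mathbf 1_S$, so $\mathbf 1_S\in Y_T$. The gradient at $\mathbf 1_S$ vanishes on $S$, and (12) gives
$$F(S)=\frac{\kappa|S|}2<\frac{k\kappa^2}8<\frac{F^*}3.$$
Averaging over the random bits shows that some fixed $T$ satisfies the claim. ∎

*Proof of Corollary 4.a.* For the upper bound, apply Theorem 3 with $b=\max\{D/\rho,\log Q\}$. The budget $8D\sqrt{\kappa d/b}$ is at least $16D\ge4\rho$. Each run succeeds with probability at least $Q^{-1/e}/3$ and makes $O(d^2)$ queries. Thus $O(Q^{1/e})$ runs suffice. They use $O(Q^{1/e+1/2})$ queries, which is at most $Q$ when $C$ is large.

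For the lower bound, apply Theorem 4 with $b=\lceil\max\{D/\rho,\,2\log(3Q+3)\}\rceil$. Both choices of $b$ are $\Theta(D/\rho+\log Q)$, and both are admissible when $C$ is large. ∎

*Proof of Proposition 1.* Let $l(\mathbf x)=\frac12\|\mathbf x-\mathbf 1\|^2$, so that $F(S)=|S|/2$. For a random $T$ of size $d/8$, put
$$G_0(S):=\min\{|S|,\ c^*+|S|/2\},\qquad G_T(S):=\min\{G_0(S),\ c^*+|S\setminus T|\}.$$
All marginals lie in $[0,1]$ and all singletons cost $1$, so $\theta=\rho=1$. The set $T$ is a target for $G_T$.

We have $G_T(S)=G_0(S)$ unless $|S\cap T|>\max\{c^*,|S|/2\}$. For a fixed $S$, this has probability at most $e^{-c^*/2}$ by (10). As above, except with probability $(Q+1)e^{-c^*/2}$, the output satisfies $G_T(S)=G_0(S)\ge|S|/2$. A feasible output then has $|S|<d/8$, and so $F(S)<F(T)$. ∎
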